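\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Dsf{\mathsf{D}}
\def\Psf{\mathsf{P}}
\def\Tsf{\mathsf{T}}
\def\Fsf{\mathsf{F}}
\def\Gsf{\mathsf{G}}
\def\Nsf{\mathsf{N}}
\def\Qsf{\mathsf{Q}}
\def\Isf{\mathsf{I}}
\def\Var{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\Large An Optimal Online Plug-and-Play Algorithm\\ for Image Reconstruction with Nonexpansive Denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online plug-and-play (PnP) algorithms alternate an image denoiser with gradient steps on a few blocks of measurements. The bound of Sun, Wohlberg, and Kamilov for PnP-SGD has an error floor when the step and minibatch sizes are fixed. In this paper, we remove the floor by adding an anchor and a recursive gradient correction. Suppose that the block data terms are convex and $L$-smooth, the denoiser is nonexpansive, and a fixed point exists. With a step $\gamma\le 1/L$ and two blocks per iteration, the $t$th iterate has expected squared fixed-point residual at most $4R^2/t^2+8\gamma^2\nu^2/t$. Here $R$ bounds the initial distance to a fixed point and $\nu^2$ bounds the gradient variance at that point alone. The bound has no logarithmic factor, and the algorithm needs neither $R$, $\nu$, nor a horizon. We also determine, up to absolute constants, how many block gradients are needed for residual $\varepsilon$, for every number of blocks and every noise level. This number is attained with $O(R/\varepsilon)$ denoiser calls. The matching lower bounds hold for all randomized algorithms when $\gamma=1/L$, $\varepsilon/R$ is small, and the dimension is large.
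\end{abstract}

\section{Introduction}

Many imaging systems record an unknown image $x\in\R^n$ through a large number $I$ of measurement blocks. Agreement with the data is then measured by an average
\begin{equation}
d(x)=\frac1I\sum_{i=1}^I d_i(x),
\end{equation}
in which $d_i$ involves only the $i$th block. The plug-and-play (PnP) framework~\cite{PnP} combines such a term with prior knowledge supplied by an image denoiser. The denoiser need not be associated with any regularizer, so the reconstruction is defined by a fixed-point equation.

Sun, Wohlberg, and Kamilov~\cite{SWK} introduced PnP-SGD, which reads only a minibatch of blocks per iteration, and bounded its fixed-point residual. At a fixed step size, their bound requires $O(\varepsilon^{-6})$ block gradients for residual $\varepsilon$. Later work on stochastic fixed-point iterations has reduced the exponent to two. However, the guarantees known to us either lose logarithmic factors or have a slower noise-free term. In this paper, we obtain both optimal terms at once, under assumptions weaker than those of~\cite{SWK}. Our contributions are the following.

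\begin{itemize}
\item We propose a single-loop online algorithm with one denoiser call per iteration. For convex smooth blocks and any nonexpansive denoiser, its expected squared residual is $O(R^2/t^2+\gamma^2\nu^2/t)$ at every iteration $t$, with small explicit constants (Proposition~\ref{P:online}). The variance needs to be bounded only at a fixed point.

\item We find the worst-case number of block gradients, up to absolute constants, jointly in the number of blocks, the initial distance, the noise level, and the accuracy (Propositions~\ref{P:multi} and~\ref{P:lower}). The lower bounds assume $\gamma=1/L$, $\varepsilon\le R/2560$, and large dimension. They show that the online algorithm is optimal as long as it uses at most about one pass over the data. Beyond that point, a multipass extension is optimal.
\end{itemize}

\section{Background}

This section introduces the fixed-point problem and reviews the bounds that are available for it.

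\subsection{Using denoisers as priors}

Given a denoiser $\Dsf:\R^n\to\R^n$ and a step $\gamma>0$, PnP-ISTA iterates the operator
\begin{equation}
\Psf(x)\triangleq\Dsf\bigl(x-\gamma\nabla d(x)\bigr).
\end{equation}
We call a random vector $x$ an \emph{$\varepsilon$-solution} if $\E\|x-\Psf(x)\|^2\le\varepsilon^2$, where the norm is Euclidean. The denoiser is \emph{nonexpansive} if it is $1$-Lipschitz. It is \emph{$\theta$-averaged} if $\Dsf=(1-\theta)\Isf+\theta\Qsf$ for a nonexpansive $\Qsf$, where $\Isf$ is the identity.

PnP-SGD replaces $\nabla d$ by the mean $\hat\nabla d$ of $B$ gradients $\nabla d_i$, with indices drawn independently and uniformly. Suppose that each $d_i$ is convex and $L$-smooth, $\gamma\le1/L$, $\Dsf$ is $\theta$-averaged with $\theta<1$, and $\hat\nabla d$ has variance at most $\nu^2/B$ everywhere. The main result of~\cite[Proposition~5]{SWK} is
\begin{equation}\label{E:source}
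\E\Bigl[\frac1t\sum_{k=1}^t\|x^{k-1}-\Psf(x^{k-1})\|^2\Bigr]\le 2\,\frac{1+\theta}{1-\theta}\Bigl[\frac{\gamma^2\nu^2}{B}+\frac{2\gamma\nu R}{\sqrt B}+\frac{R^2}{t}\Bigr],
\end{equation}
where $R$ is the distance from $x^0$ to a fixed point. Reducing $\gamma$ lowers the floor in~\eqref{E:source}, but it also changes $\Psf$ and its fixed points. We therefore keep $\gamma$ fixed throughout.

\subsection{Stochastic fixed-point iterations}

If the denoiser is applied before the gradient step, a minibatch gives an unbiased estimate of a nonexpansive operator, and general stochastic methods apply. Stochastic Krasnosel'skii--Mann iteration needs $O(\varepsilon^{-4})$ samples~\cite{BC}. Cai \emph{et al.}~\cite{CSGD} obtained $O(\varepsilon^{-3})$ by combining anchoring with a recursive estimator, the two ingredients that we also use. Chen and Luo~\cite{CL} reached $\varepsilon^{-2}$ with three logarithmic factors. Yoon and Loizou~\cite{YL1,YL2} obtained $O(\varepsilon^{-3})$, and then a near-optimal bound, by dual anchoring.

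The two closest results are recent. Yang \emph{et al.}~\cite{Yang} proved a squared residual of order $R^2/t^2+\sigma^2\log^2(t)/t$ for an inertial method with a prescribed horizon, where $\sigma^2$ bounds the oracle variance everywhere. For monotone inclusions, Lee and Kim~\cite{LK} attain the noise term $\sigma^2/t$ with one method. They attain the noise-free term $R^2/t^2$ with another, whose noise term has three logarithms. For general bounded-variance oracles some logarithmic loss is unavoidable~\cite{Foster}. We avoid it by using the convexity and smoothness of the individual blocks, which~\cite{SWK} already assumes, and by evaluating each sampled block at two points.

When full passes are allowed, the methods of~\cite{CAD,Zhou} for mean-square Lipschitz finite sums give $O(I+\sqrt I R/\varepsilon)$ evaluations, with~\cite{Zhou} removing the logarithms. Applied to PnP, each of these evaluations includes a denoiser call. Without a denoiser, $I+\sqrt{IR/\varepsilon}$ gradients are known to be optimal up to logarithmic factors~\cite{ZTSC,WS}.

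\section{Online Algorithm}

Algorithm~\ref{A:arg}, which we call PnP-ARG for \emph{anchored recursive gradient}, differs from PnP-SGD in two lines. Line~6 is the gradient estimator of ROOT-SGD~\cite{ROOT}, a relative of SARAH and STORM~\cite{SARAH,STORM}. Line~7 is Halpern's anchoring step~\cite{Halpern,Lieder}. What is new is the analysis of this pairing, in which the same weights are used in both lines.

\begin{algorithm}[h]
\caption{$\mathsf{PnP}$-$\mathsf{ARG}$}\label{A:arg}
\begin{algorithmic}[1]
\State \textbf{input:} $x^0\in\R^n$, $\gamma>0$, and $B\ge1$
\State draw a minibatch and set $z^1\leftarrow x^0-\gamma\hat\nabla_0d(x^0)$, $v^0\leftarrow0$
\For{$k=1,2,\dots$}
\State $x^k\leftarrow\Dsf(z^k)$
\State draw a fresh minibatch, with mean gradient $\hat\nabla_kd$
\State $v^k\leftarrow\hat\nabla_kd(x^k)+\frac{k-1}{k}\bigl(v^{k-1}-\hat\nabla_kd(x^{k-1})\bigr)$
\State $z^{k+1}\leftarrow\frac1{k+1}z^1+\frac k{k+1}(x^k-\gamma v^k)$
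\EndFor
\end{algorithmic}
\end{algorithm}

Computing $x^t$ takes $t$ denoiser calls and at most $2tB$ block gradients. Only a constant number of vectors is stored.

\begin{assumption}\label{As}
Our results use the following conditions.
\begin{enumerate}[label=(\alph*)]
\item Each $d_i$ is convex and has an $L$-Lipschitz gradient.
\item The denoiser $\Dsf$ is nonexpansive.
\item There is a point $x^*=\Psf(x^*)$ with $\|x^0-x^*\|\le R$.
\item At $x=x^*$, we have $\frac1I\sum_i\|\nabla d_i(x)-\nabla d(x)\|^2\le\nu^2$.
\end{enumerate}
\end{assumption}

\noindent
We say that the variance is \emph{uniformly bounded} if (d) holds at every $x$, as in~\cite{SWK}. Least-squares terms $d_i(x)=\frac12\|y_i-H_ix\|^2$ satisfy this stronger condition only when all the matrices $H_i^\top H_i$ coincide. In contrast, (d) always holds for some finite $\nu$.

\begin{proposition}\label{P:online}
Run PnP-ARG under Assumption~\ref{As} with $\gamma\in(0,2/L]$ and $B>\gamma L$. Then, for every $t\ge1$,
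\begin{equation}\label{E:main}
\E\|x^t-\Psf(x^t)\|^2\le\frac{4R^2}{t^2}+\frac{4\gamma^2\nu^2}{B-\gamma L}\cdot\frac{t+1}{t^2}.
\end{equation}
If the variance is uniformly bounded, then $B\ge\gamma L$ suffices, and $B-\gamma L$ may be replaced by $B$.
\end{proposition}
\begin{proof}
See Appendix~\ref{S:online}.
\end{proof}

\noindent
Unlike~\eqref{E:source}, this bound concerns the last iterate, tends to zero at fixed $\gamma$ and $B$, and does not involve $\theta$. The leading constant $4$ is that of the noise-free Halpern iteration, which deterministic methods cannot improve~\cite{PR}. To express the cost of an $\varepsilon$-solution, we define
\begin{equation}
\kappa\triangleq R/\varepsilon\qquad\text{and}\qquad\omega\triangleq\gamma^2\nu^2/\varepsilon^2.
\end{equation}
Substitution in~\eqref{E:main} gives the following.

\begin{corollary}\label{C}
Let Assumption~\ref{As} hold with $\gamma\le1/L$.
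\begin{enumerate}[label=(\alph*)]
\item For $B=2$, we have $\E\|x^t-\Psf(x^t)\|^2\le4R^2/t^2+8\gamma^2\nu^2/t$. The same holds for $B=1$ if the variance is uniformly bounded.
\item For $\varepsilon\le R$, $t=\lceil4\kappa\rceil$, and $B=2+\lceil4\omega/\kappa\rceil$, the iterate $x^t$ is an $\varepsilon$-solution. It costs $O(\kappa)$ denoiser calls and $O(\kappa+\omega)$ block gradients.
\end{enumerate}
\end{corollary}

\section{Multipass Algorithm}

When $\kappa$ or $\omega$ exceeds $I$, it pays to compute some full gradients. The resulting cost is
\begin{equation}\label{E:N}
\mathcal N\triangleq\min\{\kappa,\sqrt{I\kappa}\}+\min\{\omega,I\}+I\Lambda,
\end{equation}
where
\[
\Lambda\triangleq\max\Bigl\{0,\ \log_2\frac{\log(2+H)}{\log(2+I/\kappa)}\Bigr\}\qquad\text{and}\qquad H\triangleq\sqrt I\,\min\Bigl\{1,\frac{\gamma\nu}R\Bigr\}.
\]
Since $\omega\ge H^2\kappa^2/I$, the quantity $\Lambda$ is positive only if $\omega>I$. It never exceeds $O(\log\log(3+I))$.

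\begin{proposition}\label{P:multi}
Let Assumption~\ref{As} hold with $\gamma\le1/L$ and $\varepsilon\le R$. Given $R$ and $\nu$, an $\varepsilon$-solution can be computed with $O(\mathcal N)$ block gradients and $O(\kappa)$ denoiser calls. The implied constants are absolute.
\end{proposition}
\begin{proof}
See Appendix~\ref{S:multi}.
\end{proof}

\noindent
The algorithm first restarts PnP-ARG with control variates~\cite{SVRG}, which lowers the variance at $x^*$ doubly exponentially fast. Such a warm start was found for convex minimization in~\cite{VRADA}. If $\kappa>I$, the algorithm then applies recursive regularization~\cite{AZ}. Its subproblems are solved by coupling negative momentum~\cite{Katyusha,MiG} with inexact resolvent steps~\cite{SS}, so that gradients and denoiser calls are counted separately, as in sliding methods~\cite{LO}. A last run of PnP-ARG produces the output.

\section{Lower Bounds}

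We allow any randomized algorithm that knows $I,L,\gamma,R,\nu,\varepsilon$, and $x^0$, and that may evaluate $\Dsf$ and any chosen $\nabla d_i$ at arbitrary points. Costs are worst-case numbers of evaluations. No linear-span restriction is imposed.

\begin{proposition}\label{P:lower}
Fix $I\ge1$, $\nu\ge0$, $\theta\in(0,1]$, $\gamma=1/L$, and $\kappa\ge2560$. Suppose that an algorithm returns an $\varepsilon$-solution, in every dimension, for every problem that satisfies Assumption~\ref{As} with a $\theta$-averaged denoiser.
\begin{enumerate}[label=(\alph*)]
\item It needs at least $c\,\mathcal N$ block gradients, for an absolute constant $c>0$, however often it calls the denoiser.
\item It needs at least $\lfloor\theta\kappa/4\rfloor$ denoiser calls, however many gradients it uses.
\end{enumerate}
If it is required to succeed only when the variance is uniformly bounded, then (b) still holds, and it needs at least $\frac12\min\{I,\lfloor\omega/128\rfloor\}$ block gradients.
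\end{proposition}
\begin{proof}
See Appendix~\ref{S:lower}.
\end{proof}

\noindent
Thus, for fixed $\theta$, Proposition~\ref{P:multi} is optimal in both resources simultaneously. For $\kappa,\omega\le I$ we have $\mathcal N=\kappa+\omega$, so PnP-ARG itself is optimal. The last statement shows that, for $\omega\le I$, the total cost $O(\kappa+\omega)$ cannot be improved under the assumptions of~\cite{SWK} either.

\section{Conclusion}

Two small changes to PnP-SGD give the optimal online rate for convex smooth blocks and nonexpansive denoisers, and a multipass extension is optimal at higher accuracy. The results are theoretical, and we report no simulations. Like~\eqref{E:source}, they control the residual rather than the distance to a fixed point. Two questions remain open here: the best constant in the noise term of~\eqref{E:main}, and the exact gradient count under uniformly bounded variance when denoiser calls are free.

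\section{Appendix}

\subsection{Preliminaries}

Write $f=\gamma d$, $g=\nabla f$, and $g_i=\gamma\nabla d_i$, and let $\ell$ satisfy $\gamma L\le\ell\le2$. For vectors $a_1,\dots,a_I$ with mean $\bar a$, put $\Var(a_i)=\frac1I\sum_i\|a_i-\bar a\|^2$, and define
\[
W(x,y)\triangleq\Var\bigl(g_i(x)-g_i(y)\bigr).
\]
Since $\sqrt{\Var}$ is a seminorm, $\sqrt W$ satisfies the triangle inequality.

A convex function $\phi$ with an $\ell$-Lipschitz gradient satisfies
$\phi(y)\ge\phi(x)+\ip{\nabla\phi(x)}{y-x}+\frac1{2\ell}\|\nabla\phi(x)-\nabla\phi(y)\|^2$ \cite[Theorem~2.1.5]{Nesterov}. Averaging over the blocks gives
\begin{equation}\label{E:convex}
f(y)\ge f(x)+\ip{g(x)}{y-x}+\frac1{2\ell}\bigl(W(x,y)+\|g(x)-g(y)\|^2\bigr).
\end{equation}
Add this inequality to its version with $x$ and $y$ exchanged. Since $\ell\le2$, the operator $\Gsf=\Isf-g$ then satisfies
\begin{equation}\label{E:G}
\|\Gsf x-\Gsf y\|^2+\frac2\ell W(x,y)\le\|x-y\|^2.
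\end{equation}
Let $\Tsf_i=(\Isf-g_i)\circ\Dsf$, $\Tsf=\Gsf\circ\Dsf$, and $\Fsf=\Isf-\Tsf$. Nonexpansiveness of $\Dsf$ and~\eqref{E:G} imply
\begin{align}
\|\Tsf z-\Tsf z'\|^2+\frac2\ell W(\Dsf z,\Dsf z')&\le\|z-z'\|^2,\label{E:T}\\
\ip{\Fsf z-\Fsf z'}{z-z'}&\ge\frac1\ell W(\Dsf z,\Dsf z'),\label{E:F}\\
\|\Dsf z-\Psf(\Dsf z)\|=\|\Dsf z-\Dsf(\Tsf z)\|&\le\|\Fsf z\|.\label{E:res}
\end{align}
Here~\eqref{E:F} follows by expanding the square in~\eqref{E:T}. The point $z^*=\Gsf x^*$ satisfies $\Dsf z^*=x^*$ and $\Tsf z^*=z^*$.

\subsection{Proof of Proposition~\ref{P:online}}\label{S:online}

We first prove a statement about general operators.

\begin{lemma}\label{L:key}
Let $\Tsf_1,\dots,\Tsf_I$ be operators with mean $\Tsf$, and put $V(z,z')=\Var(\Tsf_iz-\Tsf_iz')$. Suppose that $\Tsf z^*=z^*$ and that, for some $\ell>0$,
\begin{equation}\label{E:H}
\|\Tsf z-\Tsf z'\|^2+\frac2\ell V(z,z')\le\|z-z'\|^2\qquad\text{for all }z,z'.
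\end{equation}
Let $\hat\Tsf_1,\hat\Tsf_2,\dots$ be the means over independent minibatches of size $B\ge\ell$. From a deterministic $z^1$, iterate
\begin{equation}\label{E:iter}
w^k=\hat\Tsf_kz^k+\frac{k-1}k\bigl(w^{k-1}-\hat\Tsf_kz^{k-1}\bigr),\qquad z^{k+1}=\frac{z^1+kw^k}{k+1},
\end{equation}
where $w^1=\hat\Tsf_1z^1$. Then
\begin{equation}\label{E:master}
\frac{t^2}4\E\|z^t-\Tsf z^t\|^2+\frac t\ell\E V(z^t,z^*)\le\|z^1-z^*\|^2+\frac tB\E\Var(\Tsf_iz^t).
\end{equation}
If $B>\ell$ and $\varsigma^2=\Var(\Tsf_iz^*)$, then
\begin{equation}\label{E:abstract}
\E\|z^t-\Tsf z^t\|^2\le\frac{4\|z^1-z^*\|^2}{t^2}+\frac{4\varsigma^2}{(B-\ell)t}.
\end{equation}
\end{lemma}

\begin{proof}
By translation, assume $z^*=0$. For any sequence $a$, write $\Delta_ka=ka^k-(k-1)a^{k-1}$, with $\Delta_1a=a^1$. Expanding the square gives
\[
\|\Delta_ka\|^2=k(k-1)\|a^k-a^{k-1}\|^2+k\|a^k\|^2-(k-1)\|a^{k-1}\|^2,
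\]
and therefore
\begin{equation}\label{E:id}
\sum_{k=1}^t\|\Delta_ka\|^2=t\|a^t\|^2+\sum_{k=2}^tk(k-1)\|a^k-a^{k-1}\|^2.
\end{equation}
Set $y^k=\Tsf z^k$, $A=tV(z^t,0)$, and $\Sigma=\sum_{k=2}^tk(k-1)V(z^k,z^{k-1})$. All weights on the right of~\eqref{E:id} are nonnegative. We may thus apply~\eqref{E:H} term by term, using $\Tsf0=0$, to get
\begin{equation}\label{E:contract}
\sum_{k=1}^t\|\Delta_ky\|^2\le\sum_{k=1}^t\|\Delta_kz\|^2-\frac2\ell(A+\Sigma).
\end{equation}

The first recursion in~\eqref{E:iter} reads
\[
\Delta_kw=k\hat\Tsf_kz^k-(k-1)\hat\Tsf_kz^{k-1}=\Delta_ky+m^k.
\]
Given the earlier minibatches, $\Delta_ky$ is fixed, and $m^k$ has mean zero and second moment $\frac1B\Var(k\Tsf_iz^k-(k-1)\Tsf_iz^{k-1})$. Let $M=\sum_{k\le t}m^k=t(w^t-y^t)$. Orthogonality of martingale differences gives
\begin{equation}\label{E:orth}
\E\sum_{k=1}^t\|\Delta_kw\|^2=\E\sum_{k=1}^t\|\Delta_ky\|^2+\E\|M\|^2.
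\end{equation}
Applying~\eqref{E:id} to $a^k=\Tsf_iz^k-\Tsf z^k$ and averaging over $i$ also gives
\begin{equation}\label{E:M}
\E\|M\|^2=\frac1B\E\bigl[t\Var(\Tsf_iz^t)+\Sigma\bigr].
\end{equation}

The second recursion in~\eqref{E:iter} gives $\Delta_{k+1}z=\Delta_kw$ for $k\ge1$. Hence, when we combine~\eqref{E:contract} and~\eqref{E:orth}, the sums cancel except for their end terms:
\[
\E\|\Delta_tw\|^2\le\|z^1\|^2+\E\|M\|^2-\frac2\ell\E(A+\Sigma).
\]
Since $(t-1)w^{t-1}=tz^t-z^1$, we have $t(z^t-y^t)=(z^1+M)-\Delta_tw$. Using $\E M=0$, we conclude that
\[
t^2\E\|z^t-y^t\|^2\le2\E\|z^1+M\|^2+2\E\|\Delta_tw\|^2\le4\|z^1\|^2+4\E\|M\|^2-\frac4\ell\E(A+\Sigma).
\]
Insert~\eqref{E:M}. The coefficient of $\E\Sigma$ is $4/B-4/\ell\le0$, which proves~\eqref{E:master}. Finally, the triangle inequality and Young's inequality give
\begin{equation}\label{E:young}
\frac1B\Var(\Tsf_iz)\le\frac1B\Bigl(\varsigma+\sqrt{V(z,z^*)}\Bigr)^2\le\frac{\varsigma^2}{B-\ell}+\frac{V(z,z^*)}\ell,
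\end{equation}
and~\eqref{E:abstract} follows.
\end{proof}

PnP-ARG is the iteration~\eqref{E:iter} for $\Tsf_i=(\Isf-g_i)\circ\Dsf$, with $w^k=x^k-\gamma v^k$. Condition~\eqref{E:H} is~\eqref{E:T}, and $\varsigma^2=\Var(g_i(x^*))\le\gamma^2\nu^2$. By~\eqref{E:G} and the estimate used in~\eqref{E:young}, the anchor satisfies
\begin{equation}\label{E:init}
\E\|z^1-z^*\|^2\le R^2-\frac2\ell W(x^0,x^*)+\frac1B\Var(g_i(x^0))\le R^2+\frac{\varsigma^2}{B-\ell}.
\end{equation}
Take $\ell=\gamma L$, apply~\eqref{E:abstract} conditionally on $z^1$, and use~\eqref{E:res} and~\eqref{E:init}. This proves~\eqref{E:main}. If the variance is uniformly bounded, bound the variances in~\eqref{E:master} and in the middle expression of~\eqref{E:init} directly by $\gamma^2\nu^2$. This proves the second claim. \qed

\medskip
We record one more consequence. Let $\gamma L\le\ell=1$ and $B\ge4$. Use $\Var(\Tsf_iz^t)\le2\varsigma^2+2V(z^t,z^*)$ in~\eqref{E:master}, and then~\eqref{E:init}, to obtain
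\begin{equation}\label{E:W}
\E W(x^t,x^*)\le\frac2t\E\|z^1-z^*\|^2+\frac{4\varsigma^2}B\le\frac{2R^2}t+\frac{7\varsigma^2}B.
\end{equation}

\subsection{Proof of Proposition~\ref{P:multi}}\label{S:multi}

If $\kappa,\omega\le I$, the claim is Corollary~\ref{C}(b). Otherwise $\mathcal N\ge I$, and it suffices to use $O(I+I\Lambda+\sqrt{I\kappa})$ gradients. We take $\ell=1$ throughout.

\paragraph{Reducing the variance.}
To \emph{recenter at} $\tilde x$ is to replace each original $g_i$ by $g_i-g_i(\tilde x)+g(\tilde x)$. This costs $I$ gradients and doubles the cost of later evaluations. It preserves Assumption~\ref{As}(a)--(c), $g$, and $W$. The variance at a point $x$ becomes $W(\tilde x,x)$.

Let $\varsigma^2$ be the variance of the current components at $x^*$. We maintain $\E\varsigma^2\le R^2\tau^2/I$ for a deterministic number $\tau$. Initially this holds with $\tau=H$: keep the original components if $\gamma\nu\le R$, and recenter at $x^0$ otherwise.

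While $\tau>\bar\tau\triangleq\max\{12,I/\kappa\}$, run PnP-ARG from $x^0$ with $t=\lceil I/\tau\rceil$ and $B=\lceil7\tau\rceil$, and recenter at its output. By~\eqref{E:W}, the new variance has expectation at most $3R^2\tau/I$. We may therefore replace $\tau$ by $\sqrt{3\tau}\le\tau/2$.

After $j$ runs, $\tau=3(H/3)^{2^{-j}}$. With $\beta=2+I/\kappa$, we have $\bar\tau/3\ge\sqrt\beta$ and $H\le\beta^{2^\Lambda}$, so there are at most $\lceil\Lambda\rceil+1$ runs. Each uses $O(I)$ gradients. The values of $t$ are at most $2I/\tau$, and these bounds sum geometrically to at most $4\kappa$.

If $\kappa\le I$, we now have $\E\varsigma^2\le144I\varepsilon^2$. The bound~\eqref{E:main} is affine in the variance, so Corollary~\ref{C}(b) with $\omega=144I$ completes this case.

Assume from now on that $\kappa>I$. Then $\E\varsigma^2\le144R^2/I$. One more run, with $t=I$ and $B=1008$, gives a point $\tilde x_0$ with
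\begin{equation}\label{E:snap}
\E W(\tilde x_0,x^*)\le3R^2/I.
\end{equation}

\paragraph{Solving a regularized equation.}
For $\lambda>0$ and $b\in\R^n$, the operator $z\mapsto\Fsf z+\lambda(z-b)$ has a unique zero, namely the fixed point of the contraction $(\Tsf+\lambda b)/(1+\lambda)$.

\begin{lemma}\label{L:solve}
Let $\lambda\in(0,2/I]$, let $z^\circ$ be this zero, and put $x^\circ=\Dsf z^\circ$ and
\[
\Phi(z,\tilde x)=\|z-z^\circ\|^2+I\,W(\tilde x,x^\circ).
\]
From any pair $(z,\tilde x)$ one can compute a pair whose expected value of $\Phi$ is at most $\Phi(z,\tilde x)/32$. The cost is $O(\sqrt{I/\lambda})$ gradients and $O(1/\lambda)$ denoiser calls.
\end{lemma}

\begin{proof}
Let $\Nsf=\Isf-\Dsf$, so that $\Fsf=\Nsf+g\circ\Dsf$. Run $J=\lceil32/\sqrt{\lambda I}\rceil$ epochs. Epoch $j$ uses $q=(j+1)/2$ and $\eta=q/4$. It computes $g(\tilde x)$ and then repeats the following step $I$ times.
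\begin{enumerate}
\item Set $x=(\Dsf z+(q-1)\tilde x)/q$. Let $\hat g$ be the mean of $g_i(x)-g_i(\tilde x)+g(\tilde x)$ over two fresh indices.
\item With $\Gamma(u)=u-z+\eta(\hat g+\Nsf u+\lambda(u-b))$, find $u$ such that $\|\Gamma(u)\|\le\frac12\|u-z\|$.
\item Set $z^+=u-\Gamma(u)$ and $x^+=(\Dsf u+(q-1)\tilde x)/q$. Continue from $z^+$.
\end{enumerate}
At the end of the epoch, replace $\tilde x$ by the mean of its $I$ points $x^+$. The output is the $\eta$-weighted mean $\bar u$ of all the points $u$, together with the last $\tilde x$.

\emph{Cost.} Put $K=1+\eta(1+\lambda)\le7\eta$. The map $\Isf-\Gamma/K$ equals $\eta\Dsf/K$ plus a constant, so it is a contraction. Call its fixed point $u^*$. Apply Lemma~\ref{L:key} to this single operator, starting at $z$, with $t=\lceil6K\rceil$. The resulting $u$ satisfies $\|\Gamma(u)\|\le\frac13\|z-u^*\|$. Since $\Gamma$ is $1$-strongly monotone, $\|z-u^*\|\le\|z-u\|+\|\Gamma(u)\|$, and the requirement of step~2 follows. Thus a step takes $O(J)$ denoiser calls and four gradients. The totals are $O(IJ^2)$ and $O(IJ)$, as claimed.

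\emph{One step.} Define
\[
h(x)=f(x)-f(x^\circ)-\ip{g(x^\circ)}{x-x^\circ},\qquad\xi=\hat g-g(x),\qquad\delta=\Nsf u-\Nsf z^\circ.
\]
The equation for $z^\circ$ gives $z-z^+=\eta(\xi+\nabla h(x)+\delta+\lambda(u-z^\circ))$. Moreover,
\begin{align}
\tfrac12\|z-z^\circ\|^2-\tfrac12\|z^+-z^\circ\|^2&=\ip{z-z^+}{u-z^\circ}+\tfrac12\|u-z\|^2-\tfrac12\|\Gamma(u)\|^2\notag\\
&\ge\ip{z-z^+}{u-z^\circ}+\tfrac38\|u-z\|^2.\label{E:hpe}
\end{align}
Nonexpansiveness of $\Dsf$ gives $\ip\delta{u-z^\circ}\ge\frac12\|\delta\|^2$. Since $u-z^\circ=\Dsf u-x^\circ+\delta$, it follows that
\[
\ip{\nabla h(x)+\delta}{u-z^\circ}\ge\ip{\nabla h(x)}{\Dsf u-x^\circ}-\tfrac12\|\nabla h(x)\|^2.
\]
Now write $\Dsf u-x^\circ=q(x^+-x)+(q-1)(x-\tilde x)+(x-x^\circ)$. Smoothness, the bound $\|x^+-x\|\le\|u-z\|/q$, and~\eqref{E:convex} give
\begin{align*}
\ip{\nabla h(x)}{x^+-x}&\ge h(x^+)-h(x)-\|u-z\|^2/(2q^2),\\
\ip{\nabla h(x)}{x-\tilde x}&\ge h(x)-h(\tilde x)+\tfrac12W(x,\tilde x),\\
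\ip{\nabla h(x)}{x-x^\circ}&\ge h(x)+\tfrac12W(x,x^\circ)+\tfrac12\|\nabla h(x)\|^2.
\end{align*}
Conditionally on the past, $\E\xi=0$ and $\E\|\xi\|^2=\frac12W(x,\tilde x)$. Hence
\[
\eta\,\E\ip\xi{u-z^\circ}=\eta\,\E\ip\xi{u-z}\ge-\tfrac12\eta^2W(x,\tilde x)-\tfrac14\E\|u-z\|^2.
\]
Insert these bounds in~\eqref{E:hpe}. The terms in $\|u-z\|^2$ cancel, because $\eta/(2q)=1/8$. We obtain
\[
\E\bigl[\tfrac12\|z^+-z^\circ\|^2+\eta\lambda\|u-z^\circ\|^2+\eta qh(x^+)\bigr]\le\tfrac12\|z-z^\circ\|^2+\eta(q-1)h(\tilde x)+\mathcal E,
\]
where
\[
\mathcal E=\tfrac\eta2\bigl[(\eta-q+1)W(x,\tilde x)-W(x,x^\circ)\bigr].
\]
For $q\ge3/2$ we have $\mathcal E\le0$. For $q=1$, the inequality $W(x,\tilde x)\le2W(x,x^\circ)+2W(\tilde x,x^\circ)$ gives $\mathcal E\le W(\tilde x,x^\circ)/16$.

\emph{Summation.} Sum over all steps, using the convexity and nonnegativity of $h$. The terms in $h$ telescope between epochs, since $q_{j+1}(q_{j+1}-1)\le q_j^2$. If $\Phi_0$ is the initial value of $\Phi$ and $\tilde x_J$ is the last $\tilde x$, then
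\[
\E\Bigl[\lambda\sum\eta\|u-z^\circ\|^2+\tfrac{I(J+1)^2}{16}h(\tilde x_J)\Bigr]\le\tfrac12\Phi_0.
\]
We have $\sum\eta\ge IJ^2/16$. Also $W(\tilde x_J,x^\circ)\le2h(\tilde x_J)$ by~\eqref{E:convex}, and $2I\le4/\lambda$. Therefore
\[
\E\Phi(\bar u,\tilde x_J)\le\frac4\lambda\cdot\frac8{IJ^2}\,\Phi_0\le\frac{\Phi_0}{32}.\qedhere
\]
\end{proof}

\paragraph{Recursive regularization.}
Let $S$ be the least integer with $2^{1-S}/I\le1/(14\kappa)$. For $1\le s\le S$, put
\[
\mu_s=2^{s-S}/I,\qquad\lambda_s=\mu_1+\dots+\mu_s\in[\mu_s,2\mu_s].
\]
Thus $1/(28\kappa)<\mu_1\le1/(14\kappa)$. Start with $\Fsf_0=\Fsf$, $z_0=z^*$, and $a_0=\Gsf x^0$. At stage $s$, define
\[
\Fsf_sz=\Fsf_{s-1}z+\mu_s(z-a_{s-1}),
\]
and let $z_s$ be its zero. Write $x_s=\Dsf z_s$ and $\Phi_s(a,\tilde x)=\|a-z_s\|^2+IW(\tilde x,x_s)$. Apply Lemma~\ref{L:solve} to $\Fsf_s$ and the pair $(a_{s-1},\tilde x_{s-1})$ to obtain $(a_s,\tilde x_s)$. The costs form geometric series, with sums $O(\sqrt{I\kappa})$ and $O(\kappa)$.

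Let $e_s=\|a_s-z_s\|$. By~\eqref{E:F},
\[
W(x_s,x_{s-1})\le\ip{\Fsf_{s-1}z_s-\Fsf_{s-1}z_{s-1}}{z_s-z_{s-1}}=\mu_s\ip{a_{s-1}-z_s}{z_s-z_{s-1}}.
\]
Since $\mu_s\le1/I$, expanding $e_{s-1}^2$ gives
\begin{equation}\label{E:transfer}
\|a_{s-1}-z_s\|^2+\|z_s-z_{s-1}\|^2+2IW(x_s,x_{s-1})\le e_{s-1}^2.
\end{equation}
The triangle inequality for $\sqrt W$ now yields $\Phi_s(a_{s-1},\tilde x_{s-1})\le2\Phi_{s-1}(a_{s-1},\tilde x_{s-1})$. By~\eqref{E:G} and~\eqref{E:snap}, $\E\Phi_0(a_0,\tilde x_0)\le4R^2$. Hence
\[
\E\Phi_s(a_s,\tilde x_s)\le4R^2\,16^{-s}.
\]
Inequality~\eqref{E:transfer} also gives $\|z_S-a_{j-1}\|\le\sum_{s=j}^Se_{s-1}$. Since $\Fsf z_S=-\sum_j\mu_j(z_S-a_{j-1})$, we obtain
\[
(\E\|\Fsf z_S\|^2)^{1/2}\le\sum_{s=1}^S\lambda_s(\E e_{s-1}^2)^{1/2}\le\sum_{s=1}^S2^s\mu_1\cdot2R\,4^{1-s}\le8\mu_1R.
\]

\paragraph{The last run.}
Recenter at $\tilde x_S$, and consider the operators
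\[
\Tsf_i'=\Bigl(\Tsf_i+\sum_s\mu_sa_{s-1}\Bigr)\Big/(1+\lambda_S).
\]
They satisfy~\eqref{E:H} with $\ell=1$, and their mean satisfies $\Isf-\Tsf'=\Fsf_S/(1+\lambda_S)$. Their variance at the fixed point $z_S$ is at most $W(\tilde x_S,x_S)$. Run~\eqref{E:iter} from $a_S$ with $t=I$ and $B=2$, and call the result $z$. This takes $O(I)$ evaluations of each kind. By~\eqref{E:abstract} and $1+\lambda_S\le3$,
\[
(\E\|\Fsf_Sz\|^2)^{1/2}\le\frac6I\bigl(\E\Phi_S(a_S,\tilde x_S)\bigr)^{1/2}\le\frac{12R\,4^{-S}}I\le3\mu_1R.
\]
Finally, $\Fsf z=\Fsf_Sz-\lambda_S(z-z_S)+\Fsf z_S$, and $\lambda_S\|z-z_S\|\le\|\Fsf_Sz\|$ by strong monotonicity. Thus $(\E\|\Fsf z\|^2)^{1/2}\le14\mu_1R\le\varepsilon$. By~\eqref{E:res}, $\Dsf z$ is an $\varepsilon$-solution. \qed

\subsection{Proof of Proposition~\ref{P:lower}}\label{S:lower}

We use four families of problems, all with $x^0=0$. Hiding random directions from the algorithm is a standard technique~\cite{WS}. The first family adapts the smoothed maximum of~\cite{GN}, and the last adapts the shift operator of~\cite{PR}.

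\paragraph{Hidden coordinates.}
Let $\mathcal A$ be a finite set of labels. Assign to the labels distinct coordinate vectors $v_\alpha\in\R^n$, uniformly at random, and write $x_\alpha=\ip{v_\alpha}x$. A \emph{simulator} stands in for the oracle. It reveals labels by a rule that depends only on the sequence of indices queried. It computes each answer from the query and the revealed vectors.

Fix a radius $\rho$. Call a vector \emph{blind} if its projection onto the ball $\{\|x\|\le\rho\}$ has magnitude at most $1$ in every currently unrevealed coordinate $v_\alpha$. Call the simulator \emph{faithful} if its answer is the true one whenever the query is blind when submitted and the answer is blind when returned.

\begin{lemma}\label{L:hide}
Consider a faithful simulator and an algorithm that makes at most $N$ queries. If $n$ is large enough, then with probability at least $1/2$ the true and simulated runs coincide and the output is blind.
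\end{lemma}
\begin{proof}
The simulated run, stopped after $N$ queries, produces at most $2N+1$ queries, answers, and outputs. Each is determined by the algorithm's random seed and the vectors revealed so far. Given these, each unrevealed vector is uniform on at least $n-|\mathcal A|$ positions. A vector of norm at most $\rho$ has at most $\rho^2$ entries of magnitude above $1$. Thus all $2N+1$ vectors are blind except with probability $(2N+1)|\mathcal A|\rho^2/(n-|\mathcal A|)$. On that event the two runs coincide, by induction on the queries.
\end{proof}

\paragraph{Scaling.}
The first three families have $\Dsf=\Isf$, which is $\theta$-averaged for every $\theta$. They consist of convex functions $f_i$ with $1$-Lipschitz gradients. Suppose that their mean $f$ has a minimizer of norm at most $r$, at which $\Var(\nabla f_i)\le\varsigma^2$. Suppose also that every blind output after $N$ queries has $\|\nabla f\|\ge e$, and that
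\begin{equation}\label{E:adm}
2r/e\le\kappa\qquad\text{and}\qquad4\varsigma^2/e^2\le\omega.
\end{equation}
Put $a=R/r$ and $\tau=2r/(\kappa e)\le1$. The functions $d_i(x)=L\tau a^2f_i(x/a)$ then satisfy Assumption~\ref{As}. By Lemma~\ref{L:hide}, the residual is at least $\tau ae=2\varepsilon$ with probability at least $1/2$. Hence, for some choice of the hidden vectors, $N$ queries do not give an $\varepsilon$-solution.

The first two families use $m\le I$ different functions. We repeat each $\lfloor I/m\rfloor$ times, so that together they occupy a fraction $w\in[1/2,1]$ of the indices.

\paragraph{The term $\min\{\kappa,\sqrt{I\kappa}\}$.}
Let $m=\min\{I,\lfloor\kappa/2560\rfloor\}$ and $k=\lfloor\sqrt{\kappa/(2560m)}\rfloor\ge1$. Use labels $(j,i)$ with $j\le k$ and $i\le m$, and set $r=8k\sqrt{km}$ and $\rho=4r$. Define
\[
\phi_i(x)=\max\Bigl\{0,\ \max_{j\le k}\bigl(4(2k-j)-x_{j,i}\bigr),\ 2(\|x\|-r)\Bigr\},\qquad f_i(x)=\min_p\bigl\{\phi_i(p)+\tfrac12\|p-x\|^2\bigr\}.
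\]
Leftover indices receive the zero function. The gradient $\nabla f_i(x)$ is $x-p$, where $p$ is the minimizer, and it is $1$-Lipschitz. Since $\phi_i$ is $2$-Lipschitz, $\|x-p\|\le2$ and $f_i\ge\phi_i-2$. Every $f_i$ attains its minimum $0$ at $x^*=8k\sum v_{j,i}$, so $\varsigma=0$.

On a query to $f_i$, the simulator reveals the first unrevealed label $(j,i)$, if there is one. It returns the minimizer $p$ computed with the unrevealed affine pieces deleted. To prove faithfulness, it suffices to show that these pieces do not exceed the remaining maximum at $p$.
\begin{itemize}
\item If $\|p\|\ge3r$, they are at most $8k+\|p\|\le2(\|p\|-r)$.
\item Otherwise $\|x\|,\|p\|\le\rho$, and blindness gives $|p_{j,i}|\le3$ and $|p_{j',i}|\le1$ for $j'>j$. Thus piece $j$ is at least as large as piece $j'$.
\end{itemize}

After at most $km/2$ queries, $(k,i)$ is unrevealed for at least half of the $m$ functions. At a blind output with $\|x\|\le4r$, each of these has $f_i(x)\ge4k-3\ge k$. Convexity then gives $\|\nabla f(x)\|\ge f(x)/\|x-x^*\|\ge k/(20r)$. If $\|x\|>4r$, then $f(x)\ge\|x\|-r-1\ge\|x\|/2$, so $\|\nabla f(x)\|\ge2/5$. We may thus take $e=k/(20r)$, and $2r/e=2560k^2m\le\kappa$. More than $km/2=\Omega(\min\{\kappa,\sqrt{I\kappa}\})$ queries are needed.

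\paragraph{The term $\min\{\omega,I\}$.}
Let $m=\min\{I,\lfloor\omega/128\rfloor\}$. If $m=0$, the previous bound already covers this term. Otherwise use labels $i\le m$ and the functions
\[
f_i(x)=\tfrac12\|x\|^2-4m\ip{v_i}x.
\]
Leftover indices receive $\frac12\|x\|^2$. Then $\nabla f(x)=x-x^*$ with $x^*=4w\sum v_i$. We take $r=4\sqrt m$ and $\rho=2r$. The variance is at most $\varsigma^2=16m^2$ at every point.

The simulator reveals $v_i$ when $f_i$ is queried, and it answers exactly. After at most $m/2$ queries, a blind output with $\|x\|\le\rho$ differs from $x^*$ by at least $1$ in at least $m/2$ coordinates. An output with $\|x\|>\rho$ is at distance at least $r$ from $x^*$. Thus we may take $e=\sqrt{m/2}$, and~\eqref{E:adm} holds. More than $m/2$ queries are needed, even when the variance is uniformly bounded.

\paragraph{The term $I\Lambda$.}
If $0<\Lambda<8$, then $\omega>I$ and the previous bounds suffice. Assume $\Lambda\ge8$, and put
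\[
k=\lfloor\Lambda/2\rfloor\ge4,\qquad\varphi_j=H^{2^{1-j}},\qquad\zeta_j=8+\frac{\varphi_j}{I-1}\le9\qquad(1\le j\le k).
\]
With $\beta=2+I/\kappa$, we have $\log H\ge\frac12\log(2+H)=2^{\Lambda-1}\log\beta$. Consequently
\begin{equation}\label{E:phi}
\varphi_k\ge\beta^{2^k}\ge162k\beta.
\end{equation}
Use labels $(j,i)$ with $j\le k$ and $i\le I$, and call $j$ the level. Set $r=9\sqrt{kI}$ and $\rho=5r$. Let $\bar p_{j,i}$ denote the mean of $p_{j,i'}$ over $i'\ne i$. Let $\mathcal P_i$ be the polyhedron defined by
\begin{align}
p_{1,i}&\ge\zeta_1+\varphi_1,\label{E:c1}\\
p_{j+1,i}&\ge\zeta_{j+1}+\varphi_{j+1}(\bar p_{j,i}-7)&&(j<k),\label{E:c2}\\
p_{j,i'}&\le8&&(j\le k,\ i'\ne i).\label{E:c3}
\end{align}
Define $\mathcal C_i=\mathcal P_i\cap\{\|p\|\le2r\}$ and $f_i(x)=\frac12\operatorname{dist}(x,\mathcal C_i)^2$. The gradient of $f_i$ is $x$ minus its projection onto $\mathcal C_i$, and it is $1$-Lipschitz.

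\emph{The minimizer.} Let $x^*=\sum_{j,i}\zeta_jv_{j,i}$, so that $\|x^*\|\le r$, and let
\[
y_i=\sum_{j=1}^k\varphi_j\Bigl(\frac1{I-1}\sum_{i'\ne i}v_{j,i'}-v_{j,i}\Bigr).
\]
All of~\eqref{E:c1}--\eqref{E:c3} hold with equality at $x^*-y_i$. Since $\varphi_{j+1}^2=\varphi_j$, the vector $y_i$ is a nonnegative combination of the outward normals. The multipliers are $\varphi_1$ for~\eqref{E:c1}, $\varphi_{j+1}$ for~\eqref{E:c2}, and $\varphi_k/(I-1)$ for the constraints~\eqref{E:c3} with $j=k$.

Also $\|y_i\|^2\le2\sum_j\varphi_j^2\le4H^2\le r^2$. Hence $x^*-y_i$ is the projection of $x^*$ onto both $\mathcal P_i$ and $\mathcal C_i$, and $\nabla f_i(x^*)=y_i$. As $\sum_iy_i=0$, the point $x^*$ minimizes $f$, and we may take $\varsigma=2H$.

\emph{The simulator.} It keeps a current level $j$, initially $1$. All lower levels are revealed, and fewer than $I/2$ labels of level $j$ are. On a query to $f_i$, it reveals $(j,i)$. It returns the projection $p$ of the query onto the set defined by the ball and by those constraints that involve only revealed labels. Afterwards, if at least $I/2$ labels of level $j$ are revealed, it reveals the whole level and increases $j$.

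Suppose that $p$ is blind. The omitted constraints~\eqref{E:c3} then hold. The omitted constraints~\eqref{E:c2} are those with index $l\ge j$. For each of them, at most half of the entries averaged in $\bar p_{l,i}$ are revealed. These entries are at most $8$ and the others are at most $1$, so $\bar p_{l,i}\le9/2$. The right side of~\eqref{E:c2} is thus at most $9-\frac52\varphi_k<-1\le p_{l+1,i}$. Hence $p\in\mathcal C_i$, and the simulator is faithful.

\emph{The output.} Each level lasts for at least $I/2$ queries. After fewer than $(k-1)I/2$ queries, level $k$ is therefore entirely unrevealed. Consider
\[
\tilde f=\frac1{2I}\sum_i\operatorname{dist}(\cdot,\mathcal P_i)^2\le f,
\]
which satisfies $\tilde f(x^*)=f(x^*)$ and $\nabla\tilde f(x^*)=0$. In $\mathcal P_i$, the coordinates $(k,i')$ with $i'\ne i$ occur only in~\eqref{E:c3}. So $\tilde f$ is the sum of a convex function and
\[
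\chi(x)=\frac{I-1}{2I}\sum_i\max\{x_{k,i}-8,0\}^2.
\]
At a blind output with $\|x\|\le5r$, every $x_{k,i}$ is at most $1$. It follows that
\[
f(x)-f(x^*)\ge\chi(x)-\chi(x^*)-\ip{\nabla\chi(x^*)}{x-x^*}\ge7\varphi_k.
\]
Since $\|x-x^*\|\le6r$, this gives $\|\nabla f(x)\|\ge e\triangleq\varphi_k/r$. If $\|x\|>5r$, then $\|\nabla f(x)\|\ge3r\ge e$, because all projections have norm at most $2r$. By~\eqref{E:phi},
\[
\frac{2r}e=\frac{162kI}{\varphi_k}\le\kappa,\qquad\frac{4\varsigma^2}{e^2}=\frac{1296kIH^2}{\varphi_k^2}\le\frac{H^2\kappa^2}I\le\omega.
\]
At least $(k-1)I/2=\Omega(I\Lambda)$ queries are needed. Taking the largest of the three bounds proves~(a).

\paragraph{Denoiser calls.}
Let $d_i=0$ and $k=\lfloor\theta\kappa/4\rfloor$, and assume $k\ge1$. Use labels $j\le k$, and set $r=2k^{3/2}$ and $\rho=3k^{3/2}$. Writing $y$ for the projection of $x$ onto the ball of radius $\rho$, define
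\[
\Qsf x=2k\,v_1+\sum_{j<k}\min\bigl\{\max\{y_j-1,0\},2k\bigr\}\,v_{j+1},\qquad\Dsf=(1-\theta)\Isf+\theta\Qsf.
\]
The map $\Qsf$ is nonexpansive and $\|\Qsf x\|\le r$. It fixes the point $\sum_j(2k+1-j)v_j$.

On the $j$th query, the simulator reveals $v_j$ and returns the terms of $\Qsf x$ along $v_1,\dots,v_j$. The remaining terms vanish at a blind query, so it is faithful. After fewer than $k$ queries, $v_k$ is unrevealed. If $\|x\|\le\rho$, induction on $j$ gives
\[
x_j\ge2k+1-j-\sum_{l\le j}|(\Qsf x-x)_l|.
\]
A blind output has $x_k\le1$, and so $\|\Qsf x-x\|\ge\sqrt k$ by the Cauchy--Schwarz inequality. If $\|x\|>\rho$, then $\|\Qsf x-x\|\ge\rho-r\ge\sqrt k$ as well.

Replace $\Dsf$ by $x\mapsto a\Dsf(x/a)$ with $a=R/r$. With probability at least $1/2$, the residual is then at least $\theta R/(2k)\ge2\varepsilon$. This proves~(b). The gradient variance in this family is zero, so this family and the second one also prove the last statement. \qed

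\end{document}
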